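# A Cubic Law for Switching to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network learn an unknown state by averaging log-likelihoods with their neighbors. Shahrampour, Rahimian and Jadbabaie proposed to save communication by switching links on and off, and left open how much can be saved. We answer this question over all switching rules. Suppose that degrees are bounded, weights are bounded below, and a bounded number of agents receive informative signals. Retaining a fixed fraction of the learning rate up to time $t$ then costs $K\log t$ link activations. On every network of $n$ agents, $K$ equals $\max_r r^3\Pi(r)$ up to powers of $\log n$, where $\Pi(r)$ is the packing number at distance $r$. On $d$-dimensional grids we find the exact order of $K$: it is $n^3$ for $d=1$, $n^{3/2}$ for $d=2$, $n\log n$ for $d=3$, and $n$ for $d\ge4$. The lower bounds hold even for rules that know all signals in advance, and the upper bounds are attained by deterministic schedules.

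## I. Introduction

In distributed learning, agents who cannot identify the state of the world on their own pool their evidence over a network. Following [2], much of the literature studies rules that combine a local Bayesian step with averaging over neighbors. When log-likelihoods are averaged with doubly stochastic weights, all agents learn exponentially fast, at a rate given by the network average of their Kullback–Leibler divergences [3]–[5].

Shahrampour, Rahimian and Jadbabaie [1] keep this update but let an agent call her neighbors only when her signal barely moves her belief. They obtain the same rate, report large savings in a simulation, and leave the optimal trade-off between communication and speed to future work. Later papers by Mitra et al. replace averaging by a minimum rule. With polynomially growing pauses that rule loses no rate, while with geometrically growing pauses its guaranteed rate decays exponentially in the distance to an informed agent [6], [7]. These works analyze particular protocols. We know of no lower bound that covers all switching rules.

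The closest lower bounds concern the averaging of fixed values. Olshevsky and Tsitsiklis [8] show that a class of local algorithms needs order $n^2$ rounds on a path. Movassagh, Szegedy and Wang [9] show that averaging over uniformly random links needs $\Omega(n\log n)$ steps on every graph. For freely chosen moves, Paterson et al. [10] prove a cubic bound for moving mass along a line. Florescu, Peres and Rácz [11] find the order $r^{d+2}$ for reaching distance $r$ in $\mathbb Z^d$ by toppling vertices. Our moves select links on an arbitrary graph, and must supply every agent at all times.

Our contributions are the following. We observe that the rule of [1] eventually uses every link in every round. We then determine the least communication that any switching rule needs when few agents are informed, up to polylogarithmic factors on every network and up to constants on grids. Dimension three is critical: above it, a bounded number of activations per agent suffices for each doubling of time, and at or below it no rule achieves this. We also settle, up to a logarithm, the signal structure simulated in [1]. All lower bounds concern the averaging update of [1], and do not constrain other updates such as the minimum rule.

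Section II describes the model. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendix.

## II. Problem Formulation

*Notation.* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_w$ for a coordinate vector, and $a^+=\max\{a,0\}$. Inequalities between vectors are entrywise, and $x(\mathcal S)=\sum_{u\in\mathcal S}x_u$. Graph distance is $\operatorname{dist}$, closed balls are $\mathcal B(u,r)$, and $D$ is the diameter.

### A. The Model

The agents are the vertices of an undirected graph $\mathcal G$ on $[n]$, with $n\ge2$. The true state $\theta$ lies in a finite set $\Theta$. At time $t$, agent $u$ observes a signal $s_{u,t}$ with law $\ell_u(\cdot|\theta)$, independently across agents and times. Put

$$\kappa_u(\hat\theta)=D_{KL}\big(\ell_u(\cdot|\theta)\,\|\,\ell_u(\cdot|\hat\theta)\big),\qquad R=\min_{\hat\theta\ne\theta}\frac1n\sum_u\kappa_u(\hat\theta).$$

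We use the assumptions of [1].

**A1.** Signal spaces are finite and all likelihoods are positive.

**A2.** The true state is globally identifiable, that is, $R>0$.

**A3.** The graph is connected. The weight matrix $P=(p_{uv})$ is symmetric and stochastic. Its entries are at least $\beta>0$ on the links and the diagonal, and zero elsewhere.

In particular, degrees are at most $1/\beta$. An agent is an *expert* if her signal law depends on the state. Let $\mathcal I$ be the set of experts and $k=|\mathcal I|$. No single expert need be able to identify $\theta$.

**Definition 1 (Dimension).** The network has *dimension $d\ge1$*, with constant $A$, if $r^d/A\le|\mathcal B(u,r)|\le Ar^d$ for all $u$ and all $1\le r\le D$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\beta$, $k$ and, where a dimension is assumed, on $d$ and $A$. In the lemmas and in Theorem 3 they depend only on $\beta$.

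### B. Belief Updates

At time $t$ a set $\mathcal F_t$ of links is *activated*. The corresponding *switching matrix* is

$$Q_t=I_n-\sum_{\{u,v\}\in\mathcal F_t}p_{uv}(e_u-e_v)(e_u-e_v)^T .$$

It is symmetric and stochastic, with diagonal at least $\beta$. Starting from $\phi_{u,0}=0$ and positive initial beliefs, the agents update as in [1]:

$$\phi_{u,t}(\hat\theta)=\sum_vQ_t(u,v)\phi_{v,t-1}(\hat\theta)+\log\ell_u(s_{u,t}|\hat\theta),\qquad \mu_{u,t}(\hat\theta)\propto\mu_{u,0}(\hat\theta)e^{\phi_{u,t}(\hat\theta)}. \tag{1}$$

A *switching rule* is any random sequence $(\mathcal F_t)$. It may depend on the true state and on all signals, including future ones. Its cost up to time $t$ is $N_t=\sum_{s\le t}|\mathcal F_s|$.

Switching does not affect $\sum_u\phi_{u,t}$, so no rule gives every agent a rate above $R$. We therefore measure rules against $R$.

**Definition 2 (Price).** Let $0<\epsilon\le1/2$. A rule is *$\epsilon$-efficient* if, almost surely,

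$$\liminf_{t\to\infty}-\frac1t\log\big(1-\mu_{u,t}(\theta)\big)\ge(1-\epsilon)R\quad\text{for every }u.$$

The *price* $K_\epsilon$ is the infimum of all $K$ for which some $\epsilon$-efficient rule has $\limsup_t N_t/\log t\le K$ almost surely.

Our lower bounds on $K_\epsilon$ in fact bound $\liminf_tN_t/\log t$, almost surely, for every $\epsilon$-efficient rule.

## III. Main Results

We first bound what a given number of activations can accomplish. We then describe a schedule and show that the two sides meet.

### A. Limits on the Spread of Evidence

In [1], an agent activates all her links whenever the Bayesian update would move her belief by less than $\tau$ in total variation. The savings of this rule are transient. A similar effect of fixed belief thresholds is noted in [7].

**Proposition 1.** *Fix $\tau>0$. On every sample path on which all agents learn $\theta$, the rule of [1] has $Q_t=P$ for all large $t$.*

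The next three lemmas apply to every sequence of switching matrices.

**Lemma 1 (Dilution).** *Every product $W$ of switching matrices satisfies*

$$W(u,w)\le\frac5{\beta\,(\operatorname{dist}(u,w)+2)}.$$

For equal sharing over one link at a time, Gollin et al. [12] proved the sharp bound $1/(\operatorname{dist}(u,w)+1)$. We adapt their induction over sets, using the evolving sets of [13] to allow simultaneous activations and general weights.

When a switching matrix is applied to a vector $x$, the *gap* of an activated link $\{u,v\}$ is $|x_u-x_v|$, and its *height* is $\max\{x_u,x_v\}$.

**Lemma 2 (Dissipation).**

*(i) Applying a switching matrix lowers $\|x\|_2^2$ by at least $\beta^2$ times the sum of the squared gaps.*

*(ii) Let a nonnegative vector start at zero and evolve by switching matrices, removals of mass, and additions of total mass at most one. Then the squared gaps of all activations of height at most $\lambda$ sum to at most $2\lambda/\beta^2$.*

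**Lemma 3 (Cubic Law).** *Let a random walk start at $u$ and use any finite sequence of switching matrices as transition matrices. Let $\rho\ge1$ be an integer, and let $N$ count the activations of links inside $\mathcal B(u,\rho)$. The walk reaches distance $\rho$ from $u$ with probability at most $9\sqrt{N/(\beta\rho)^3}$.*

### B. The Switching Rule

Since long distances are expensive, our schedule sends evidence along a few heavily used paths and branches late. It chooses a tree $\mathcal H$ with $h\le kD$ vertices that contains all experts. Every other agent has a parent, and following parents leads to $\mathcal H$. Each agent has a *reserve* $\psi_u\ge0$, which decreases from parent to child. The parents, the reserves and a small parameter $\delta$ are specified in the appendix. Put $\Delta=\delta n/h$.

To *mix* a connected subgraph on $h$ agents to accuracy $\delta$ means to activate all its links until the entries of the product between its agents lie in $[(1-\delta)/h,(1+\delta)/h]$.

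The schedule is computed from an auxiliary vector $x$, initially zero, which is a lower bound on the weight that each agent gives to each expert's signals.

**Switching Rule.** *In stage $q=0,1,\dots$, let $\sigma=(1+\delta)^q$ and $y_u=(x_u-\sigma)^+$. Call $u$ low if $x_u<\sigma(1+\psi_u)$. While some agent is low, make the first available move in the following list, and apply its activations to $x$.*

*(a) Activate the link from a low agent to her parent, if the parent is not low.*

*(b) Activate a link $\{u,v\}$ of $\mathcal H$ with $|y_u-y_v|\ge\sigma\Delta/h$.*

*(c) Stay silent for $\lceil\sigma\delta n/(1-\delta)\rceil$ rounds, mix $\mathcal H$ to accuracy $\delta$, and add $\sigma\Delta$ to $x_u$ for each $u\in\mathcal H$.*

The schedule depends only on $P$, $\mathcal I$ and $\epsilon$, so it works whichever state is true. It selects individual links, whereas a request in [1] opens all links of an agent. The lower bounds cover both kinds of rule.

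### C. The Price of Learning the True State

Let $\Pi(r)$ be the largest number of agents at pairwise distances at least $r$. Define

$$\Lambda=\max_{r\in[D]}r^3\,\Pi(r),\qquad \Gamma=\sum_{j\ge0:\,2^j\le D}\sqrt{8^j\,\Pi(2^j)}.$$

Note that $\Gamma^2\le\Lambda(1+\log_2n)^2$.

**Theorem 1 (Every Network).** *Assume A1–A3 and $n\ge2k$. Then*

$$c\max\Big\{\frac n\epsilon,\ \frac\Lambda{\log^3n}\Big\}\le K_\epsilon\le C\,\frac{\log(1/\epsilon)}\epsilon\,\Gamma^2 .$$

*If $k=1$, the factor $\log(1/\epsilon)$ can be omitted.*

For fixed $\epsilon$, the price is thus $\Lambda$ up to powers of $\log n$, wherever the experts are and whatever their likelihoods. Letting $\epsilon\to0$ shows that the full rate $R$ requires $N_t/\log t\to\infty$. When the network has a dimension, we can do better.

**Theorem 2 (Critical Dimension).** *Assume A1–A3 and $n\ge2k$, and let the network have dimension $d$. Put*

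$$f_d(n)=\begin{cases}n^{3/d},&d<3,\\ n\log n,&d=3,\\ n,&d>3.\end{cases}$$

*(i) $K_\epsilon\ge c\,f_d(n)/\epsilon$.*

*(ii) If $d\ne3$, then $K_\epsilon\le Cf_d(n)\log(1/\epsilon)/\epsilon$. The logarithm can be omitted if $k=1$.*

*(iii) On the three-dimensional grid whose side is a power of two, $K_\epsilon\le Cf_3(n)/\epsilon+C_\epsilon n$, where $C_\epsilon$ depends only on $\epsilon,\beta,k$.*

The bound on the number of experts matters. To treat the opposite extreme, let

$$V=\max\Big\{\sum_u\|f_u\|_2^2:\ f_u\in\mathbb R^n,\ \sum_uf_u=0,\ \|f_u-f_v\|_2\le1\text{ on every link}\Big\}.$$

This is the maximum variance unfolding of $\mathcal G$, which is dual to the fastest mixing problem [14].

**Theorem 3 (Every Agent an Expert).** *Assume A1–A3. Suppose that the false states are $\theta_1,\dots,\theta_n$, that only agent $w$ distinguishes $\theta_w$ from $\theta$, and that the divergences $\kappa_w(\theta_w)$ are equal. Then*

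$$cV/\epsilon\le K_\epsilon\le CV\log(n/\epsilon)/\epsilon .$$

The upper bound here is a deterministic form of optimized gossip [14], [15]. The lower bound shows that, for fixed $\epsilon$, no switching rule beats it by more than a factor $O(\log n)$.

## IV. Examples

The table gives the order of $K_\epsilon$ for fixed $\epsilon$, on grids whose side is a power of two.

| Grid | Boundedly many experts | Every agent an expert (within a factor $\log n$) |
|---|---|---|
| $d=1$ | $n^3$ | $n^3$ |
| $d=2$ | $n^{3/2}$ | $n^2$ |
| $d=3$ | $n\log n$ | $n^{5/3}$ |
| $d\ge4$ | $n$ | $n^{1+2/d}$ |

The last column uses $V=\Theta(nD^2)$. The upper estimate holds because $\|f_u-f_v\|_2\le D$, and a centered coordinate function gives the lower one. With a single expert and $n\ge n_0(\epsilon)$, Theorem 2 also gives the exact dependence on the loss of speed: $K_\epsilon=\Theta(f_d(n)/\epsilon)$.

It is not enough to choose when the network communicates. Consider a grid with equal link weights, boundedly many experts, and a rule with $Q_t\in\{I_n,P\}$. The walk defined by $P$ needs $\Omega(D^2)$ steps to travel distance $\Omega(D)$ with constant probability. By Lemma 4 in the appendix, such a rule pays $\Omega(n^{1+2/d})$. On the planar grid, choosing which links communicate therefore saves a factor of order $\sqrt n$.

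## V. Concluding Remarks

Switching can reduce the communication of the update in [1] from linear to logarithmic in time, and no further if a fixed fraction of the rate is to be kept. With few experts, the coefficient of $\log t$ obeys a cubic law in the geometry of the network. Up to the factors stated, deterministic schedules attain it, so no test of informativeness can do substantially better. It remains open to remove the logarithmic gap in Theorem 1, and to find the price for intermediate numbers of experts.

## Appendix: Proofs

We repeatedly use the following identity for a switching matrix $Q$ with active set $\mathcal F$:

$$\langle\eta,Qx-x\rangle=-\sum_{\{u,v\}\in\mathcal F}p_{uv}(\eta_u-\eta_v)(x_u-x_v). \tag{2}$$

***Proof of Proposition 1.*** Let $a>0$ be the smallest likelihood. The Bayesian update of $\mu_{u,t-1}$ gives the false states mass at most $(1-\mu_{u,t-1}(\theta))/a$. This quantity also bounds the total variation distance between the two beliefs, and it tends to zero. So every agent eventually requests in every round. ∎

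***Proof of Lemma 1.*** Put $g_u=4/(\beta(\operatorname{dist}(u,w)+2))$. For adjacent $u,v$ we have $g_v-g_u\le\beta g_u^2/2$. We show that the property

$$x(\mathcal S)\le\tfrac54\big(1-e^{-g(\mathcal S)}\big)\quad\text{for all }\mathcal S\subseteq[n] \tag{3}$$

passes from $x$ to $Qx$. It holds for $x=e_w$ because $g_w\ge2$. Taking $\mathcal S=\{u\}$ then proves the lemma.

Write $Q(u,\mathcal S)=\sum_{v\in\mathcal S}Q(u,v)$. Let $U$ be uniform on $(0,1)$, and put $\mathcal S'=\{u:Q(u,\mathcal S)\ge U\}$ and $Z=g(\mathcal S')-g(\mathcal S)$. By symmetry of $Q$, we have $(Qx)(\mathcal S)=\mathbb E\,x(\mathcal S')$. It therefore suffices to prove $\mathbb Ee^{-Z}\ge1$.

Let $\mathcal S_0=\{u\in\mathcal S:Q(u,\mathcal S)<1\}$. Symmetry gives

$$\mathbb EZ=\sum_{u\in\mathcal S,\ v\notin\mathcal S}Q(u,v)(g_v-g_u)\le\frac\beta2\sum_{u\in\mathcal S_0}g_u^2\le\frac\beta2g(\mathcal S_0)^2 .$$

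Every $u$ in $\mathcal S_0$ or outside $\mathcal S$ has $Q(u,\mathcal S)\le1-\beta$. Hence $Z=-g(\mathcal S_0)$ whenever $U>1-\beta$. Now $e^{-z}\ge1-z$ for all $z$, and $e^{-z}\ge1-z+z^2/2$ for $z\le0$. Thus $\mathbb Ee^{-Z}\ge1-\mathbb EZ+\beta g(\mathcal S_0)^2/2\ge1$. ∎

***Proof of Lemma 2.*** Let $\varphi(a)=a^2$ for $a\le\lambda$ and $\varphi(a)=2\lambda a-\lambda^2$ for $a>\lambda$. Take an active link $\{u,v\}$ of height at most $\lambda$. In the average that defines $(Qx)_u$, move weight $\beta$ from each of $x_u,x_v$ to their midpoint. The mean is unchanged, so Jensen's inequality gives

$$\sum_wQ(u,w)\varphi(x_w)-\varphi\big((Qx)_u\big)\ge\frac\beta2(x_u-x_v)^2 .$$

Average this over the at most $1/\beta$ such links at $u$, and sum over $u$. Each link is counted twice, so $\sum_u\varphi(x_u)$ falls by at least $\beta^2$ times the sum of their squared gaps. The case $\lambda=\infty$ is (i). In (ii), the sum $\sum_u\varphi(x_u)$ starts at zero and stays nonnegative. Removals do not raise it, and additions raise it by at most $2\lambda$ in total. ∎

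***Proof of Lemma 3.*** Kill the walk when it reaches distance $\rho$. Let $x$ be the law of the surviving walk and $p$ the total mass killed. Put $\eta_v=(\operatorname{dist}(u,v)-\lfloor\rho/2\rfloor)^+$.

The quantity $\langle\eta,x\rangle$ starts at zero, stays nonnegative, and loses at least $p\rho/2$ through killing. By (2), $p\rho/2$ is at most the sum of the gaps of activations inside $\mathcal B(u,\rho)$ with both ends at distance at least $\lfloor\rho/2\rfloor$ from $u$. By Lemma 1, these have height at most $10/(\beta\rho)$. Lemma 2(ii) and Cauchy–Schwarz give $p\rho/2\le\sqrt{20N/(\beta^3\rho)}$. ∎

The proofs of the theorems need three more lemmas. Put $W_{t,s}=Q_t\cdots Q_{s+1}$, with $W_{t,t}=I_n$, and $G_t=\sum_{s=1}^tW_{t,s}$. For a false state $\hat\theta$, (1) gives

$$X_t:=\phi_t(\theta)-\phi_t(\hat\theta)=\sum_{s=1}^tW_{t,s}\xi_s,$$

where the $\xi_s$ are bounded i.i.d. vectors with mean $\kappa(\hat\theta)$. A rule is $\epsilon$-efficient exactly when $\liminf_t X_{u,t}/t\ge(1-\epsilon)R$ almost surely, for all $u$ and $\hat\theta\neq\theta$.

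The partial sums of $\xi_s-\kappa(\hat\theta)$ up to time $t$ are almost surely $O(t^{2/3})$. As $s$ varies, the stochastic matrix $W_{t,s}$ changes at most $N_t$ times. Summing over the intervals on which it is constant gives, almost surely and for every rule,

$$\|X_t-G_t\kappa(\hat\theta)\|_\infty=O\big((N_t+1)\,t^{2/3}\big). \tag{4}$$

In particular, a schedule with $N_t=O(\log t)$ is $\epsilon$-efficient if

$$G_te_w\ge\big((1-\epsilon)t/n-o(t)\big)\mathbf 1\quad\text{for all }w\in\mathcal I. \tag{5}$$

For the lower bounds, call an interval $(t,t']$ a *short window* if $t'=\lceil(1+48\epsilon)t\rceil$ and a *long window* if $t'=9nt$. Take a false state $\hat\theta$ that attains $R$. Then $\pi=\kappa(\hat\theta)/(nR)$ is a probability vector supported on $\mathcal I$. For a window, put

$$\overline W=\frac1{t'-t}\sum_{s=t+1}^{t'}W_{t',s},\qquad \nu=\overline W\pi .$$

A short window is *good* if $\nu_u\ge1/(8n)$ for at least $3n/4$ agents. A long window is *good* if this holds for all agents.

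**Lemma 4 (Windows).** *For an $\epsilon$-efficient rule, almost surely, every sufficiently large $T$ either has $N_T>\log^2T$ or has all windows inside $[\sqrt T,T]$ good. Consequently, if every good short window contains at least $N$ activations, then $\liminf_TN_T/\log T\ge N/(100\epsilon)$. For long windows the corresponding bound is $N/(3\log(9n))$.*

*Proof.* Let $T$ be large with $N_T\le\log^2T$, and put $\epsilon'=3\epsilon/2\le3/4$. By (4), $G_t\pi\ge(1-\epsilon')t\mathbf 1/n$ throughout $[\sqrt T,T]$. At the start of a window, write $G_t\pi=(1-\epsilon')t\mathbf 1/n+y$. Then $y\ge0$ and $\|y\|_1=\epsilon't$. Since $G_{t'}\pi=W_{t',t}G_t\pi+(t'-t)\nu$, we get

$$\nu\ge\frac{\mathbf 1}{4n}-\frac{W_{t',t}\,y}{t'-t}.$$

In a short window the subtracted vector has mass at most $1/32$, so at most $n/4$ of its entries exceed $1/(8n)$. In a long window it has mass at most $1/(8n)$. Counting disjoint windows in $[\sqrt T,T]$ completes the proof. ∎

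**Lemma 5 (Blocks).** *If a product $W$ of switching matrices uses $N$ activations and satisfies $We_w\ge(1-\epsilon/2)\mathbf 1/n$ for all $w\in\mathcal I$, then $K_\epsilon\le3N/\epsilon$.*

*Proof.* Start a copy of $W$ at time $\lceil(1+\epsilon/2)^q\rceil$ for every large $q$, and otherwise stay silent. By time $t$, at least $t/(1+\epsilon/2)-O(\log t)$ silent rounds $s$ have been followed by a complete copy. Each has $W_{t,s}e_w\ge(1-\epsilon/2)\mathbf 1/n$, which gives (5). Finally, $\log(1+\epsilon/2)\ge\epsilon/3$. ∎

**Lemma 6 (Mixing).** *For $0<\delta\le1$, mixing a connected subgraph on $h$ agents to accuracy $\delta$ takes at most $Ch^2\log(2/\delta)$ rounds, and hence at most $Ch^3\log(2/\delta)$ activations.*

*Proof.* This is Nash's standard argument [16]. Work on the subgraph, and let $y_s^w=Q^se_w-\mathbf 1/h$ and $a_s=\|y_s^w\|_2^2$. Since $\|y^w_s\|_1\le2$, we have $m:=\|y_s^w\|_\infty\ge\max\{a_s/2,\sqrt{a_s/h}\}$. The entries sum to zero, so they change by at least $m$ along some path of fewer than $h$ links. Lemma 2(i) gives $a_s-a_{s+1}\ge\beta^2m^2/h$.

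Thus $1/a_s$ grows by at least $\beta^2/(4h)$ per round, and $a_s\le1/h$ after $Ch^2$ rounds. Also $a_{s+1}\le(1-\beta^2/h^2)a_s$, so $a_s\le\delta/h$ after $Ch^2\log(2/\delta)$ rounds. Finally, $Q^{2s}(u,w)-1/h=\langle y_s^u,y_s^w\rangle$. ∎

***Proof of Theorem 1, lower bound.*** In a good short window, at least $3n/4-k\ge n/4$ non-experts have $\nu_u>0$. Each of them takes part in an activation, so the window contains at least $n/8$ activations. Lemma 4 gives $K_\epsilon\ge cn/\epsilon$.

Next we choose $r$ and $m\ge2k$ centers at pairwise distances at least $r$, with $mr^3\ge c\Lambda$. If a packing that attains $\Lambda$ has at least $2k$ members, take it. Otherwise $\Lambda\le2kD^3$. In that case, if $D<2k$, the bound already proved suffices. If $D\ge2k$, take $2k$ agents at spacing $r=\lfloor D/(2k)\rfloor$ along a shortest path of length $D$.

Let $b=\lceil\log_2(16n)\rceil$ and $\rho=\lfloor r/(21b)\rfloor$. If $\rho=0$, then $\Lambda\le Cn\log^3n$ and we are again done. So assume $\rho\ge1$.

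The balls of radius $r/3$ about the centers are disjoint, and at least $m/2$ of them contain no expert. Let $o$ be the center of such a ball, and consider a good long window. Since $\nu_o\ge1/(8n)$, some $s$ and some $w\in\mathcal I$ have $W_{t',s}(o,w)\ge1/(8n)$. So the walk from $o$ with transition matrices $Q_{t'},\dots,Q_{s+1}$ leaves the ball with probability at least $1/(8n)$.

The ball contains the $2b$ disjoint shells

$$\{u:|\operatorname{dist}(o,u)-3a\rho|\le\rho\},\qquad a=1,\dots,2b.$$

To leave the ball, the walk must, for each $a$, travel distance $\rho$ from the point where it first reaches distance $3a\rho$ from $o$. If shell $a$ has at most $(\beta\rho)^3/324$ activations, Lemma 3 bounds the conditional probability of doing so by $1/2$. If $b$ shells were of this kind, the strong Markov property would bound the exit probability by $2^{-b}\le1/(16n)$, a contradiction.

Hence the ball contains at least $cb\rho^3\ge cr^3/\log^2n$ activations, and the window contains at least $c\Lambda/\log^2n$. Lemma 4 finishes the proof. ∎

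***Proof of Theorem 1, upper bound.*** Let $\delta=\beta\epsilon/6$ and $L=\lfloor\log_2D\rfloor$. Build $\mathcal H$ from shortest paths joining one expert to the others. If $k=1$, it is a single vertex.

*Parents.* Put $\mathcal T_{L+1}=\mathcal H$. For $j=L,\dots,0$, choose a maximal set of agents at pairwise distances at least $2^j$. Join its members to $\mathcal T_{j+1}$ along a breadth-first forest grown from $\mathcal T_{j+1}$, and call the enlarged set $\mathcal T_j$. Every agent is at distance less than $2^j$ from $\mathcal T_j$. Hence $\mathcal T_0=[n]$ and

$$|\mathcal T_j|\le h+\sum_{i=j}^L2^{i+1}\Pi(2^i).$$

Since $D^2h\le kD^3\le8k\Gamma^2$, it follows that

$$S:=\sum_{j=0}^L2^j\sqrt{|\mathcal T_j|}\le2D\sqrt h+\sum_{i=0}^L2^{i+1}\sqrt{2^{i+1}\Pi(2^i)}\le C\Gamma .$$

An agent $u\in\mathcal T_j\setminus\mathcal T_{j+1}$ has *type* $(j,a)$, where $a=\operatorname{dist}(u,\mathcal T_{j+1})<2^{j+1}$. Her parent is the next agent on her path to $\mathcal T_{j+1}$. Agents of the same type have disjoint subtrees of descendants.

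*Reserves.* Let $\Delta_j=\delta n2^j/(S\sqrt{|\mathcal T_j|})$. Put $\psi_u=\sum_{j\le L}\Delta_j$ on $\mathcal H$, and for $u$ of type $(j,a)$ put

$$\psi_u=\sum_{i<j}\Delta_i+\Delta_j(1-a2^{-j-1}).$$

The reserve of her parent exceeds $\psi_u$ by at least $\Delta_j2^{-j-1}$. Moreover, $\sum_u\psi_u\le\sum_j\Delta_j|\mathcal T_j|=\delta n$. In particular, $\psi_u\le\Delta$ on $\mathcal H$.

*Total mass.* Put $b_u=3\Delta$ on $\mathcal H$, and $b_u=\psi_u+p_{uv}b_v$ when $v$ is the parent of $u$. We claim that $x_u\le\sigma(1+b_u)$ at all times.

Move (a) lowers the parent and leaves the child with at most $\sigma(1+\psi_u+p_{uv}b_v)$. Averaging inside $\mathcal H$ does not raise the maximum there. When move (c) is made, (a) is unavailable, so following parents from a low agent leads to a low agent of $\mathcal H$. She has $y_u\le\sigma\Delta$. As (b) is also unavailable, $y\le2\sigma\Delta$ on all of $\mathcal H$, so the claim survives (c).

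The weights from an agent to her children sum to at most $1-\beta$. Hence $\sum_ub_u\le4\delta n+(1-\beta)\sum_ub_u$, and

$$\|x\|_1\le\sigma n(1+4\delta/\beta)\le2\sigma n. \tag{6}$$

*Cost.* Consider together all stages with $\sigma\in[\sigma_0,2\sigma_0)$. Throughout them, $\|x\|_1\le4\sigma_0n$.

- Move (c) adds mass at least $\sigma_0\delta n$, so it occurs at most $4/\delta$ times. Each occurrence costs at most $Ch^3\log(1/\delta)$.
- Move (b) lowers $\sum_{u\in\mathcal H}y_u^2$ by at least $(\beta\sigma_0\Delta/h)^2$. This follows from Lemma 2(i), since the new $y$ is at most $Qy$ by convexity. The sum never exceeds $36h\sigma_0^2\Delta^2$, and only (c) can raise it. So (b) occurs at most $Ch^3/\delta$ times.
- Move (a) for a child of type $(j,a)$ adds at least $\beta\sigma_0\Delta_j2^{-j-1}$ to the mass of her subtree, which never decreases. Subtrees of one type are disjoint. Summing over types, (a) occurs at most $(16n/\beta)\sum_j4^j/\Delta_j=16S^2/(\beta\delta)$ times.

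So every stage ends, and each doubling of $\sigma$ costs at most $C\Gamma^2\log(1/\epsilon)/\epsilon$. If $k=1$, only move (a) has a cost, and the logarithm disappears.

*Efficiency.* For $w\in\mathcal I$ we have $G_te_w=Q_tG_{t-1}e_w+e_w$. By induction, $G_te_w\ge x$ after every move. Indeed, activations preserve this inequality. In move (c), the silence adds at least $\sigma\Delta h\,e_w/(1-\delta)$, and mixing turns this into at least $\sigma\Delta$ at each agent of $\mathcal H$.

Let $\sigma_q=(1+\delta)^q$. Stage $q$ ends with $x\ge\sigma_q\mathbf 1$. By (6) and the cost bounds, its end time $t_q$ satisfies

$$\sigma_qn\le t_q\le\sigma_qn\,\frac{1+4\delta/\beta}{1-\delta}+O(q).$$

The smallest entry of $G_te_w$ never decreases. For $t_q\le t\le t_{q+1}$ it is therefore at least

$$\sigma_q\ge\frac{1-\delta}{(1+\delta)(1+4\delta/\beta)}\,\frac tn-o(t)\ge(1-\epsilon)\frac tn-o(t).$$

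This is (5). By time $t$, $\sigma$ has doubled at most $\log_2t+O(1)$ times, which gives the bound on $K_\epsilon$. ∎

***Proof of Theorem 2(i).*** The bound $cn/\epsilon$ of Theorem 1 covers $d>3$ and bounded $n$. So let $d\le3$ and let $n$ be large. Fix a good short window with $N$ activations. By Lemma 4, it suffices to show $N\ge cf_d(n)$.

Put $\rho=\lfloor(n/(4kA))^{1/d}\rfloor$. At most $n/4$ agents lie within distance $\rho$ of $\mathcal I$. Therefore the set

$$\mathcal U=\{u:\nu_u\ge1/(8n),\ \operatorname{dist}(u,\mathcal I)>\rho\}$$

has at least $n/2$ members, and $\nu(\mathcal U)\ge1/16$. For some $s$ and some $w\in\mathcal I$, the walk from $w$ with matrices $Q_{s+1},\dots,Q_{t'}$ thus reaches distance $\rho$ with probability at least $1/16$. Lemma 3 gives $N\ge c\rho^3\ge cn^{3/d}$, which settles $d<3$.

Now let $d=3$. We show that each of $c\log n$ length scales requires order $n$ activations, and we separate the scales by the heights of these activations.

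Define $x_t=0$ and $x_s=Q_sx_{s-1}+\pi/(t'-t)$ for $t<s\le t'$, so that $x_{t'}=\nu$. Gaps and heights refer to this process. For $i\in\mathbb Z$ let $\lambda_i=4^i/n$, and say that an activation has *level $i$* if its height lies in $(\lambda_{i-1},\lambda_i]$. Write the number of activations of level $i$ as $nb_i^2$ with $b_i\ge0$, and let $J_i$ be the sum of their gaps. Lemma 2(ii) and Cauchy–Schwarz give

$$J_i\le C2^ib_i. \tag{7}$$

Let $\mathcal A_i$ consist of the experts and all agents whose value exceeds $\lambda_i$ at some time in the window. These sets shrink as $i$ grows, and equal $\mathcal I$ once $\lambda_i\ge1$.

Fix $r=2^j$ with $n^{1/6}\le r\le\rho/2$. We claim that

$$\sum_i1.6^{-|i-j|}\,b_i\ge c. \tag{8}$$

*Case 1: at least $n/4$ agents of $\mathcal U$ are at distance at least $r$ from $\mathcal A_j$.* Put $\eta_u=(\operatorname{dist}(u,\mathcal A_j)-1)^+$. Then $\langle\eta,\nu\rangle\ge(r-1)/32$, while $\langle\eta,\pi\rangle=0$. A link across which $\eta$ changes has both ends outside $\mathcal A_j$, so its activations have height at most $\lambda_j$. By (2) and (7),

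$$c2^j\le\sum_{i\le j}J_i\le C\sum_{i\le j}2^ib_i,$$

which implies (8).

*Case 2: at least $n/4$ agents of $\mathcal U$ are at distance less than $r$ from $\mathcal A_j$.* A maximal subset of them with pairwise distances above $4r$ has at least $cn/r^3$ members. The balls of radius $2r$ about these members are disjoint. Fix one member $u$.

Put $r_i=r(2-0.9^{\,i-j})$ for $i\ge j$. Since $\operatorname{dist}(u,\mathcal I)>2r$, there is a first $i\ge j$ with $\operatorname{dist}(u,\mathcal A_{i+1})\ge r_{i+1}$. For this $i$, some $o\in\mathcal A_i\setminus\mathcal I$ has $\operatorname{dist}(u,o)<r_i$. Let

$$z=r_{i+1}-r_i=0.1\,r\cdot0.9^{\,i-j}.$$

The ball $\mathcal B(o,z)$ lies inside $\mathcal B(u,2r)$ and misses $\mathcal A_{i+1}$. Also $\lambda_i<1$, so $2^{i-j}\le n^{1/3}$. As $0.9>2^{-1/4}$, this gives $z\ge0.1\,n^{1/12}\ge1$.

Let $y_s=(x_s-\lambda_{i-1}\mathbf 1)^+$. By convexity, $y_s\le Q_sy_{s-1}$ outside $\mathcal I$. At some time, the entry of $y_s$ at $o$ exceeds $3\lambda_i/4$. Fix an integer $0\le q\le z-1$, and let $Q_s'$ be the switching matrix of the active links inside $\mathcal B(o,q)$. For $v$ in this ball,

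$$y_{v,s}\le(Q_s'y_{s-1})_v+\sum_{v'\notin\mathcal B(o,q)}Q_s(v,v')\,(y_{v',s-1}-y_{v,s-1})^+ .$$

The last sum vanishes unless $\operatorname{dist}(o,v)=q$. Each nonzero term in it is at most the gap of an activation of level $i$ or $i+1$. Iterate the inequality from $y_t=0$, and apply Lemma 1 to the products of the $Q'_s$. It follows that the activations of these two levels between distances $q$ and $q+1$ from $o$ have total gap at least $3\beta\lambda_i(q+2)/20$.

Summing over $q$, the activations of levels $i$ and $i+1$ inside $\mathcal B(u,2r)$ have total gap at least

$$c\lambda_iz^2\ge c\,\frac{r^4}n\,3.24^{\,i-j}.$$

Give each gap of level $l\ge j$ the weight $3.24^{\,j-l}$. Every one of the disjoint balls then carries a weighted total of at least $cr^4/n$. With (7), we obtain

$$c2^j\le\sum_{l\ge j}3.24^{\,j-l}J_l\le C2^j\sum_{l\ge j}1.62^{\,j-l}b_l,$$

which again implies (8).

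By Cauchy–Schwarz, (8) gives $\sum_i1.6^{-|i-j|}b_i^2\ge c$. There are at least $c\log n$ admissible values of $j$. Summing over them yields $N/n\ge\sum_ib_i^2\ge c\log n$. ∎

***Proof of Theorem 2(ii).*** Comparing volumes gives $\Pi(r)\le Cn/r^d$ and $D\le Cn^{1/d}$. Hence $\Gamma\le C\sqrt n\sum_{j=0}^{\lfloor\log_2D\rfloor}2^{j(3-d)/2}$, and $\Gamma^2\le Cf_d(n)$ for $d\ne3$. Apply Theorem 1. ∎

***Proof of Theorem 2(iii).*** Theorem 1 gives only $n\log^2n$ here, so we construct a block for Lemma 5 that treats one scale at a time. The *frame* $\operatorname{fr}(\mathcal X)$ of a box $\mathcal X$ is the set of agents on its twelve edges.

*Splitting a box.* Let $r\ge4$ and let $\mathcal X$ have side lengths in $\{r,2r\}$, counted in agents. Halve it across a side of length $2r$. Suppose that the mass in $\mathcal X$ is $M$ and lies on its frame. We show that $Cr^3$ activations inside $\mathcal X$ leave each half with mass at least $(1-2/r)M/2$, all on its own frame.

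The frame has between $12r$ and $24r$ agents, half of them in each half. Mix it to accuracy $1$, so that every value is at most $M/(6r)$. Let $\mathcal X'$ be the half that now has less mass. Activate all links within $\operatorname{fr}(\mathcal X)\cup\operatorname{fr}(\mathcal X')$, and stop as soon as $\mathcal X'$ holds at least $M/2$.

This union is connected. It adds between $2r$ and $8r$ agents to $\operatorname{fr}(\mathcal X)$, all in $\mathcal X'$, so at least $17/32$ of its agents lie in $\mathcal X'$. Lemma 6 with accuracy $1/32$ shows that we stop within $Cr^2$ rounds. Only four active links cross the cut, so a round transfers at most $M/r$ between the halves. The other half therefore keeps at least $M/2-M/r$. Its mass lies on its part of $\operatorname{fr}(\mathcal X)$, which is contained in its own frame.

*The block.* Put $\delta=\epsilon/8$. Let $g$ and $r_0$ be the least powers of two with $g^3\ge k/\delta$ and $r_0\ge12/\delta$. If the side of the grid is below $gr_0$, mix the whole grid at cost $C_\epsilon$.

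Otherwise, divide the grid into $g^3$ cubes of side $a\ge r_0$. Their frames form a connected set of between $8ag^3$ and $12ag^3$ agents. Join each expert to this set by a path of at most $2a$ agents, and mix the union to accuracy $\delta$. This costs at most $C_\epsilon n$. For every expert $w$, the image of $e_w$ now dominates one common vector, which is uniform on the frames and has mass at least $(1-\delta)^2$.

Apply the splitting step to this common vector, in each of the three directions in turn, for $r=a/2,a/4,\dots,r_0$. Each value of $r$ involves at most $n/r^3$ splits and so costs at most $Cn$. The total is at most $Cn\log n$. The losses multiply to

$$\prod_r(1-2/r)^3\ge1-12/r_0\ge1-\delta.$$

Finally, mix each cube of side $r_0$ to accuracy $\delta$, at total cost at most $C_\epsilon n$. Every agent now holds at least $(1-\delta)^4/n\ge(1-\epsilon/2)/n$, and Lemma 5 applies. ∎

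***Proof of Theorem 3.*** Every false state attains $R$, and $\theta_w$ corresponds to $\pi=e_w$. Applying Lemma 4 to all of them, we may consider a short window that is good for every $w$. Let it contain $N$ activations. Each set $\mathcal U_w=\{u:\overline W(u,w)\ge1/(8n)\}$ has at least $3n/4$ members.

Let $f$ be a matrix whose rows $f_u$ attain $V$, and put $E_w=\sum_u\overline W(u,w)\|f_u-f_w\|_2^2$. Average the inequality $\|f_v-f_w\|_2^2\le2\|f_u-f_v\|_2^2+2\|f_u-f_w\|_2^2$ over the at least $n/2$ agents $u\in\mathcal U_v\cap\mathcal U_w$. This gives $\|f_v-f_w\|_2^2\le32(E_v+E_w)$. Summing over $v,w$, and using that $\overline W$ is doubly stochastic, we get

$$V\le32\sum_wE_w=64\,\langle f,f-\overline Wf\rangle .$$

For each $s$, telescope $f-W_{t',s}f$ and apply (2) to each column. Since $\|f_u-f_v\|_2\le1$ on links, Cauchy–Schwarz and Lemma 2(i) give $\langle f,f-W_{t',s}f\rangle\le\sqrt{NV}/\beta$. Hence $N\ge\beta^2V/4096$, which proves the lower bound.

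For the upper bound, build a product $W$ one link at a time, starting from $I_n$. The rows $f_u$ of $W-\mathbf 1\mathbf 1^T/n$ sum to zero. By the definition of $V$, some link has $\|f_u-f_v\|_2^2\ge\sum_w\|f_w\|_2^2/V$. By Lemma 2(i), activating it multiplies $\sum_w\|f_w\|_2^2$ by at most $1-\beta^2/V$. This sum starts at $n-1$, so it falls below $(\epsilon/(2n))^2$ after $CV\log(n/\epsilon)$ activations. Lemma 5 completes the proof. ∎
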